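# Sample-Optimal Sparsistency of Region-Based Variational Estimators under a Spectral Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimators of Ising graph structure use only the empirical means and pairwise moments. Yang and Ravikumar (2011) proved such estimators sparsistent under an incoherence condition, for edges stronger than a bias that does not vanish with the sample size. We show that solving their problem on small, adaptively grown regions removes both restrictions. Our guarantee covers every Ising model with nondegenerate node marginals whose coupling matrix has operator norm below a constant. On graphs of degree $d$ this allows couplings of order $d^{-1/2}$, far beyond the scale $1/d$ of correlation decay. If the weakest coupling is $\theta_{\min}$, a graph on $p$ nodes is recovered from $O(\theta_{\min}^{-2}\log p)$ samples, plus a term independent of $p$. The leading term is optimal up to a constant factor, even among estimators that see the full samples.

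## 1. Introduction

An Ising model on $p$ binary variables is described by a graph and a coupling on each edge. Structure learning asks for this graph, given $n$ independent samples. The likelihood depends on the data only through first and second moments, but it contains an intractable partition function.

Yang & Ravikumar (2011) replace the log-partition function by a variational approximation $B$ and add an $\ell_1$ penalty. Their main theorem assumes an incoherent Hessian and a controlled Taylor remainder. It recovers the edges that exceed a model-dependent multiple of $\sqrt{\log p/n}+\kappa_B$, where $\kappa_B$ is the error of the approximate marginals. They ask which approximations need the weakest conditions on the parameters.

Later work removed incoherence by using full samples (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017). The best of these bounds are exponential in the *width* $\gamma$, the largest $\ell_1$ norm of the parameters at a node. Gaitonde & Mossel (2024) avoid the exponential when local fields are typically bounded. Their analysis, applied to the learner of Klivans and Meka, gives about $\gamma^2\theta_{\min}^{-4}\log p$ samples. Chandrasekaran & Klivans (2024) treat random couplings, including low temperatures, with an extra factor $e^{O(\sqrt{\log p})}$.

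Less is known for pairwise moments. Computing parameters from them is hard in general (Bresler et al., 2014; Montanari, 2015). Guarantees from local statistics with $O(\log p)$ samples have relied on correlation decay (Bento & Montanari, 2009; Anandkumar et al., 2012), special graphs (Loh & Wainwright, 2013), or a convergent cluster expansion (Lewis et al., 2026). Jayakumar et al. (2026) need none of these, but use moments of order $O(\gamma+\log(1/\theta_{\min}))$, and ask what lower orders can achieve.

We show that order two suffices, with the optimal leading sample size, under a spectral condition that allows arbitrarily large width. The table compares the bounds for models in this class with degree $d$ and couplings of order $d^{-1/2}$.

| Result | Statistics used | Samples |
|---|---|---|
| Klivans & Meka | full samples | $e^{O(\sqrt d)}\log p$ |
| Same, with the Gaitonde–Mossel analysis | full samples | $O(d^3\log p)$ |
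| Jayakumar et al. | moments of order $O(\sqrt d)$ | $e^{O(\sqrt d)}\log p$ |
| **This paper** | **moments of order 2** | $O(d\log p)+d^{O(\log d)}$ |
| Lower bound | any | $\Omega(d\log p)$ |

## 2. Review, Setup and Notation

### 2.1. Markov Random Fields

Let $X\in\{-1,1\}^p$ have law
$$\mathbb P(x)\propto\exp\big(h^\top x+\tfrac12x^\top\theta x\big),\tag{1}$$
where $\theta$ is symmetric with zero diagonal. The edges are the pairs with $\theta_{st}\ne0$. We write $\theta_s$ for row $s$ and $N_r(s)$ for the graph ball of radius $r$ about $s$.

Let $m$ and $\Sigma$ be the mean and covariance of $X$. Let $D$ be diagonal with entries $D_v=1-m_v^2$. For fixed $\theta$, the map $h\mapsto m$ is a diffeomorphism onto $(-1,1)^p$, so we may write $\Sigma=\Sigma(\theta,m)$. The pair $(m,\Sigma)$ determines $(h,\theta)$ (Wainwright & Jordan, 2008).

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The map $\operatorname{off}$ sets the diagonal of a matrix to zero, which at most doubles its operator norm.

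### 2.2. Variational Approximations

For a region $U\subseteq[p]$, let $A_U$ be the log-partition function of the fully connected Ising family on $U$. Its gradient lists the first and second moments. Let $B_U$ be a differentiable variational approximation to $A_U$. On small regions, $B_U=A_U$ is itself tractable.

## 3. Graphical Model Selection

The samples come from (1) with couplings $\theta^*$, edge set $E^*$, and maximum degree at most $d\ge1$. Let $\theta_{\min}$ be the smallest nonzero $|\theta^*_{st}|$. Write $\hat m,\hat\Sigma$ for the empirical mean and covariance, and $\hat\phi_U$ for the empirical first and second moments on $U$. Consider
$$\min_{h,\theta}\ -\langle(h,\theta),\hat\phi_U\rangle+B_U(h,\theta)+\lambda\sum_{s<t}|\theta_{st}|.\tag{2}$$

Yang and Ravikumar take $U=[p]$. Taking $|U|=2$, $B_U=A_U$ and $\lambda=0$ gives Bethe pseudo-moment matching. We use intermediate regions whose size does not depend on $p$. The true marginal on such a region is generally not an Ising model, so the fit is biased, and the regions must be chosen to make this bias small.

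## 4. Optimization Methods

Fix a tolerance $\tau\in(0,1/2]$, and put
$$r=\lceil\log_2(1/\tau)\rceil,\qquad k=(d+1)^r.$$
Every ball of radius $r$ has at most $k$ nodes. Let $\|x\|_{(k)}$ be the largest Euclidean norm of a subvector of $x$ with at most $k$ entries.

**Algorithm 1 (Adaptive regions).** For each node $s$:

1. *Grow.* Start from $W_0=\{s\}$. For $0\le j<rk$, set
$$W_{j+1}=W_j\cup\{t:\|\hat\Sigma_{t,W_j}\|_{(k)}>\tau\}.$$
2. *Fit.* Solve (2) on every $U\subseteq W_{rk}$ with $s\in U$ and $|U|\le2k$. Let $\vartheta(U)$ be row $s$ of the fitted couplings, padded with zeros.
3. *Select.* Among the fitted regions with $|U|\le k$, choose $\hat U$ to minimize
$$\max_{U'\supseteq U}\|\vartheta(U')-\vartheta(U)\|,$$
where $U'$ ranges over fitted regions. Output $\hat\theta_s=\vartheta(\hat U)$.

The first growth step is the covariance thresholding rule that Yang and Ravikumar derive from the tree-reweighted approximation. Cocco & Monasson (2011) proposed fitting Ising models on adaptively built clusters. Testing a candidate against its enlargements follows Bresler et al. (2013) and Goldenshluger & Lepski (2011).

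## 5. Sparsistency

Fix $\sigma\in(0,1]$. We make two assumptions on the model and one on the approximation.

**Assumption 1.** $\operatorname{Var}(X_v)\ge\sigma$ for every $v$.

This holds with $\sigma=1$ when there is no external field.

**Assumption 2.** $\|\theta^*\|\le c_0$, for a constant $c_0=c_0(\sigma)>0$.

**Assumption 3.** $\lambda+\kappa\le\tau/k$, where $\kappa$ is the supremum of $\|\nabla B_U-\nabla A_U\|_\infty$ over all parameters and all regions with at most $2k$ nodes.

Assumption 3 does not restrict the model, since $B_U=A_U$ and $\lambda=0$ always satisfy it.

**Theorem 1.** *There are constants $c_0,C_0$, depending only on $\sigma$, with the following property. Let Assumptions 1–3 hold, and set*
$$\varepsilon=\begin{cases}C_0\tau&\text{if }\theta_{\min}\ge C_0\tau,\\ C_0d^{3/2}\tau&\text{otherwise.}\end{cases}$$
*Suppose $\varepsilon\le1$ and*
$$n\ \ge\ \frac{C_0\log p}{\tau^2}+(2d)^{C_0\log(1/\tau)}.\tag{3}$$
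*Then, with probability at least $1-1/p$:*

*(a) every row satisfies $\|\hat\theta_s-\theta^*_s\|\le\varepsilon$, and hence $\|\hat\theta-\theta^*\|_\infty\le\varepsilon$;*

*(b) the set $\hat E=\{(s,t):|\hat\theta_{st}|>\varepsilon\}$ is contained in $E^*$ and contains every edge with $|\theta^*_{st}|>2\varepsilon$.*

Assumption 2 bounds every degree by $\theta_{\min}^{-2}$. Choosing $\tau=\theta_{\min}/(3C_0)$ therefore gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, the graph is recovered exactly from $(\hat m,\hat\Sigma)$, with probability at least $1-1/p$, once*
$$n\ge C\theta_{\min}^{-2}\log p+\exp\big(C\log^2(1/\theta_{\min})\big),$$
*where $C$ depends only on $\sigma$.*

Any estimator needs $\Omega(\theta_{\min}^{-2}\log p)$ samples already for zero-field models with a single edge (Santhanam & Wainwright, 2012). The leading term is thus optimal, with no extra factor of degree or width.

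*Discussion.* On the event of the theorem, and for fixed $d$ and $\tau$, the algorithm uses $O(np^2)$ operations and $O(p)$ fits of bounded size. These fits are convex when $B_U=A_U$.

The result has several limits. The constant $c_0$ is small, the additive term in (3) is quasi-polynomial, and the constants in the running time are very large. The theorem concerns couplings only. It also concerns regional solutions of (2), so it does not contain the global theorem of Yang and Ravikumar as a special case.

The difficulty in the proof is that Assumption 2 does not make correlations absolutely summable. Many correlations below the noise level could, in principle, combine to hide an edge. Lemma 3 rules this out, and Lemma 5 bounds the bias of a regional fit. The proofs are in Sections 7 and 8.

## 6. Examples

Every bipartite graph of maximum degree $d\ge2$ has a signing of operator norm at most $2\sqrt{d-1}$ (Marcus et al., 2015). Assumption 2 therefore allows couplings $\pm c_0/(2\sqrt d)$ on any such graph, however many short cycles it has.

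The next graph, of a kind studied by Bento & Montanari (2009), shows that the earlier conditions can fail within our class even when inference is exact.

**Proposition 1.** *Give $K_{2,d}$ zero field and coupling $t=c_0/\sqrt{2d}$ on every edge. Assumptions 1 and 2 hold. For large $d$, no threshold on the true covariances recovers the graph. Moreover, let $Q$ be the Fisher information and let $S$ index the nodes and edges. Then $Q_{S^cS}Q_{SS}^{-1}$ has a row of $\ell_1$ norm $\Omega(\sqrt d)$, whereas incoherence requires norm below one.*

**Summary.** Under a spectral condition, variational estimation on adaptive regions is sparsistent without incoherence or a bias floor. To leading order in $\log p$, keeping only pairwise moments costs at most a constant factor in sample size.

## 7. Proofs of Lemmas and Propositions

Constants $c,C$ depend only on $\sigma$. The notation $O(b)$ means a scalar or matrix of norm at most $Cb$. Throughout, $0<b\le b_0$, where $b_0(\sigma)\le1/100$ is sufficiently small. Transposes do not conjugate.

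*Proof of Proposition 1.* The coupling matrix has norm $t\sqrt{2d}=c_0$. Summing out the leaves shows that the two hubs have covariance $\tanh z$, where $z=\frac d2\log\cosh2t\to c_0^2/2$. Each edge has covariance $\frac12(1+\tanh z)\tanh2t\to0$. So thresholding fails.

Now increase all edge couplings at unit speed. The moments in $S$ move at speed $O(1)$. The hub moment moves at speed $d\tanh(2t)/\cosh^2z=\Omega(\sqrt d)$. The matrix $Q_{S^cS}Q_{SS}^{-1}$ maps the velocities on $S$ to those on $S^c$, which proves the claim. ∎

### 7.1. A Seminorm on Gaussian Space

We will write $\Sigma$ as an averaged random resolvent. Bourgain (2018) studied such averages on lattices, and Duerinckx et al. (2024) did so using Malliavin calculus. The estimate below needs no spatial decay.

Let $\omega$ be standard Gaussian in $\mathbb R^N$, and write $\partial_u=\sum_ju_j\partial_j$ for $u\in\mathbb C^N$. For a $C^1$ field $T:\mathbb R^N\to\mathbb C^{p\times N}$, its Gaussian divergence is
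$$\delta(T)_v=\sum_j(T_{vj}\omega_j-\partial_jT_{vj}).$$
Let $[T]$ be the least $L$ such that, at every point and for all constant vectors $u,z$,
$$\|T\|\le L,\qquad\|\partial_uT\|_F\le L\|u\|,\qquad\|\nabla(z^\top T)\|_F\le L\|z\|.$$
For $F:\mathbb R^N\to\mathbb C^p$, define the seminorm
$$\langle F\rangle=\inf\{[T]:F-\mathbb EF=\delta(T)\}.$$
Call a smooth vector field $\zeta$ *regular* if $\|\zeta\|_\infty\le C$, $\|\nabla\zeta\|\le C$ and $\|\partial_u\nabla\zeta\|_F\le C\|u\|$ everywhere.

**Lemma 1.** *The following hold with constants independent of $p$ and $N$.*

*(a) $\langle F\rangle\le\sup\|\nabla F\|$ for $F\in C^1$.*

*(b) $\langle MF\rangle\le\|M\|\langle F\rangle$ for every constant matrix $M$.*

*(c) If $\zeta$ is regular and $Z=\operatorname{diag}(\zeta)$, then $\langle ZF\rangle\le C(\langle F\rangle+\|\mathbb EF\|_\infty)$.*

*(d) $\mathbb E|z^\top(F-\mathbb EF)|^2\le2\|z\|^2\langle F\rangle^2$. Hence $\|\mathbb E[F(F'-\mathbb EF')^\top]\|\le2\langle F\rangle\langle F'\rangle$.*

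*Proof.* (a) Let $\omega_t=t\omega+\sqrt{1-t^2}\,\omega'$, with $\omega'$ an independent copy of $\omega$. Put $T=\int_0^1\mathbb E'\nabla F(\omega_t)\,dt$. The Ornstein–Uhlenbeck representation gives $F-\mathbb EF=\delta(T)$ (Nualart, 2006, Ch. 1), and $\|T\|\le\sup\|\nabla F\|$. Gaussian integration by parts gives
$$\partial_jT_{vl}=\int_0^1\frac t{\sqrt{1-t^2}}\,\mathbb E'\big[(\partial_jF_v)(\omega_t)\,\omega'_l\big]\,dt.$$
The weight integrates to one. Contract $j$ with $u$, or $v$ with $z$, and apply Bessel's inequality in $l$. This gives the other two bounds on $T$.

(b) Replace $T$ by $MT$.

(c) If $F-\mathbb EF=\delta(T)$, the product rule gives
$$ZF=Z\,\mathbb EF+\delta(ZT)+q,\qquad q_v=\big(T(\nabla\zeta)^\top\big)_{vv}.$$
By (a), the first term has seminorm at most $C\|\mathbb EF\|_\infty$.

For the second term, derivatives falling on $Z$ produce $\operatorname{diag}(\partial_u\zeta)T$ and $(\nabla\zeta)^\top\operatorname{diag}(z)T$. Their Frobenius norms are at most $C[T]\|u\|$ and $C[T]\|z\|$. Derivatives falling on $T$ are bounded using $\|Z\|\le C$. Thus $[ZT]\le C[T]$.

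For the last term,
$$\|\partial_uq\|\le\|\partial_uT\|_F\|\nabla\zeta\|+\|T\|\,\|\partial_u\nabla\zeta\|_F\le C[T]\|u\|,$$
so (a) applies to $q$.

(d) Apply the standard inequality $\mathbb E|\delta(f)|^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2$ (Nualart, 2006, Ch. 1) to $f=z^\top T$. The second claim follows by Cauchy–Schwarz. ∎

Part (c) involves only the largest entry of $\mathbb EF$. This is what lets us use entrywise information about correlations.

### 7.2. A Random Resolvent Representation

The next lemma combines duplicated spins (Lebowitz, 1974), the Gaussian transform used by Bauerschmidt & Bodineau (2019), and the integration by parts of Brydges et al. (1982).

Let $X,X'$ be independent samples of (1), with $\|\theta\|\le b$. Put
$$a=\tfrac12(X+X'),\qquad e=\tfrac12(X-X'),\qquad K=2\theta+4bI.$$
Then $2bI\preceq K\preceq6bI$.

**Lemma 2.** *There are independent $y,y'\in\mathbb R^p$ and complex variables $(\alpha_v,\zeta_v)=\varphi(y_v,y'_v,g_v)$ with the properties below. Here the $g_v$ are further independent standard Gaussians in $\mathbb R^2$. The function $\varphi$ is fixed and smooth, with components of modulus $8$ and bounded first and second derivatives.*

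*(a) Let $Z=\operatorname{diag}(\zeta)$ and $H=Z(I-KZ)^{-1}$. For every polynomial $f$,*
$$\mathbb Ef(a)=\mathbb Ef(\alpha),\qquad\mathbb E[f(a)ee^\top]=\mathbb E[f(\alpha)H].$$

*(b) Each of $y,y'$ is a limit in law of smooth maps $\Phi(\omega)$ with $\|\nabla\Phi\|\le4\sqrt b$ and $\|\partial_u\nabla\Phi\|_F\le\|u\|$.*

*(c) $\mathbb E\exp(u^\top(X-m))\le\exp(\|u\|^2)$ for all real $u$.*

*Proof.* Put $M=K/2$ and $y=h+MX+M^{1/2}g$, with $g$ an independent standard Gaussian. Define $y'$ from $X'$ in the same way. Given $y$, the spins are independent with means $\tanh y_v$. The density of $y$ is proportional to
$$\exp\big(-\tfrac12(y-h)^\top M^{-1}(y-h)\big)\prod_v\cosh y_v.$$

*Construction.* With $(-1)!!=1$, define
$$f_l(x)=\sum_{j\ge0}\frac{(x^2/2)^j}{j!\,(2l+2j-1)!!},\qquad\chi_l=f_l/f_0.$$
Then $f_0=\cosh$ and $f_l'(x)=xf_{l+1}(x)$. Comparing coefficients shows that $f_l$ and all its derivatives are bounded in modulus by $\cosh$. So $0<\chi_l\le1$, and the first two derivatives of $\chi_l$ are bounded uniformly in $l$.

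Let $\xi=y-y'$. At a node $v$, and for $i,l\ge1$, set
$$\mu_{i0}=\mathbb E[a_v^i\mid y,y'],\qquad\mu_{0l}=\mathbb P(a_v=0\mid y,y')\,\chi_l(\xi_v),\qquad\mu_{il}=0.$$
These are functions of $(y_v,y'_v)$, bounded by one, with uniformly bounded first and second derivatives. Draw two angles whose density relative to the uniform law is
$$1+2\sum_{\substack{i,l\ge0\\(i,l)\ne(0,0)}}8^{-i-l}\mu_{il}\cos(i\psi_1+l\psi_2)\ \ge\ \frac{19}{49}.$$
Let $\alpha_v,\zeta_v$ have modulus $8$ and arguments $\psi_1,\psi_2$. Then $\mathbb E[\alpha_v^i\zeta_v^l\mid y,y']=\mu_{il}$.

Generate the angles from $g_v$ by successive quantile transforms. The density is bounded below, so implicit differentiation bounds the first two derivatives of the resulting map $\varphi$.

*Part (a).* The first identity follows from conditional independence across nodes. For the second, let $\mathcal D=\{v:a_v=0\}$. Given $a$, the vector $e$ is supported on $\mathcal D$ and has weight proportional to $\exp(\frac12e^\top Ke)$. Also $\xi=Ke+N(0,K)$, with the noise independent of $(a,e)$. So, given $a$, the density of $\xi$ is proportional to
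$$\exp(-\tfrac12\xi^\top K^{-1}\xi)\prod_{v\in\mathcal D}f_0(\xi_v).$$

Consider the expectation of a monomial $P(\alpha,\zeta)$ times a function of $\xi$. By construction, we may replace each $\alpha_v$ by $a_v$, and each $\zeta_v^l$ with $l\ge1$ by $1\{v\in\mathcal D\}\chi_l(\xi_v)$. This changes $f_0$ to $f_l$ in the density. Gaussian integration by parts, conditional on $a$, and the identity $f_l'=xf_{l+1}$ give
$$\mathbb E[P\xi_s\xi_t]=K_{st}\,\mathbb EP+\sum_vK_{sv}\,\mathbb E[P\zeta_v\xi_v\xi_t].$$
Hence $\mathbb E[P(I-KZ)\xi\xi^\top]=\mathbb E[P]K$ for every matrix polynomial $P$.

Since $\|KZ\|\le48b<1/2$, the Neumann series converges uniformly, and we may take $P=f(\alpha)(I-KZ)^{-1}$. This yields
$$\mathbb E[f(a)\xi\xi^\top]=\mathbb E[f(a)]K+K\,\mathbb E[f(\alpha)H]\,K.$$
The left side also equals $\mathbb E[f(a)]K+K\,\mathbb E[f(a)ee^\top]K$. As $K$ is invertible, (a) follows.

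*Part (b).* The law of $y$ is invariant for the diffusion with drift $h-y+M\tanh y$ and noise covariance $2M$. This diffusion is contractive. So $y$ is a limit in law of Euler iterates
$$y^{i+1}=(1-\eta)y^i+\eta(h+M\tanh y^i)+(2\eta M)^{1/2}\omega^i,\qquad y^0=0.$$
The deterministic part of a step has Jacobian of norm at most $1-\eta/2$, and each step uses fresh noise. Thus $J_i=\nabla_\omega y^i$ satisfies
$$\|J_{i+1}\|^2\le(1-\eta/2)\|J_i\|^2+6b\eta,$$
which gives $\|J_i\|^2\le12b$. Differentiating once more produces the extra term $\eta M\operatorname{diag}(\tanh''y^i)\operatorname{diag}(J_iu)J_i$. Therefore
$$\|\partial_uJ_{i+1}\|_F\le(1-\eta/2)\|\partial_uJ_i\|_F+3b\eta\|u\|,$$
and (b) follows.

*Part (c).* Apply Hoeffding's lemma given $y$. Then apply Gaussian concentration to $u^\top\tanh y$, using (b). ∎

**Convention.** In Lemmas 3 and 4 we replace $y,y'$ by the approximants in Lemma 2(b). By the chain rule, $\alpha$ and $\zeta$ are then regular. So are the vectors
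$$\hat\alpha=\mathbb E[\alpha\mid y,y'],\qquad\hat\zeta=\mathbb E[\zeta\mid y,y'],\qquad\hat w_v=\mathbb E[\alpha_v^2\mid y,y']-\hat\alpha_v^2,$$
and these three have seminorm at most $C\sqrt b$.

All expectations used below are of bounded continuous functions of $(y,y',g)$. The identities in Lemma 2(a) therefore hold up to errors that vanish as the approximation is refined, with $p$ fixed. Our constants do not depend on the approximant, so we omit these errors.

Taking $f=1$ gives $\Sigma=2\,\mathbb EH$, and $H=Z+O(b)$. Comparing diagonals, and using conditional independence with Lemma 1(d), we obtain
$$\|\Sigma\|\le2,\quad\mathbb EZ=\tfrac12D+O(b),\quad\mathbb E\hat w_v=\tfrac12D_v+O(b),\quad\mathbb E\zeta_t\zeta_v=\tfrac14D_tD_v+O(b)\ \ (t\ne v).\tag{4}$$

We also use Combes–Thomas weights. Let $\rho=\operatorname{diag}(2^{\ell(v)})$, where $\ell$ is integer valued and changes by at most one along edges. Then
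$$\|\rho\theta\rho^{-1}\|\le\tfrac72\|\theta\|.\tag{5}$$
Indeed, $\theta$ is block tridiagonal in the levels of $\ell$. Each of its three block diagonals has norm at most $\|\theta\|$, and conjugation multiplies them by $\frac12$, $1$ and $2$.

### 7.3. Edges Across a Cut

**Lemma 3.** *Let $\|\theta\|\le b$, let all variances be at least $\sigma$, and let $2^{-r}\le\tau$. Suppose $s\in W$ and*
$$\|\Sigma_{t,\,W\cap N_r(s)}\|\le2\tau\quad\text{for all }t\notin W.$$
*Then $u=\theta_{W^c,s}$ satisfies $\|u\|^2\le C_1\tau\|u\|_1$, where $C_1$ depends only on $\sigma$.*

*Proof.* Subscripts $1$ and $2$ denote the blocks $W$ and $W^c$. Let $R=(I-K_{22}Z_2)^{-1}$.

*Step 1: fluctuations of $R$.* For a constant vector $x$, the field $Y=Rx$ satisfies $Y=x+K_{22}Z_2Y$. It has bounded Jacobian, so $\langle Y\rangle<\infty$. Lemma 1(b,c) gives $\langle Y\rangle\le Cb(\langle Y\rangle+\|\mathbb EY\|_\infty)$. For small $b$, therefore,
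$$\langle Y\rangle\le Cb\|\mathbb EY\|_\infty,\qquad\langle Z_2Y\rangle\le C\|\mathbb EY\|_\infty.$$
Since $\mathbb ER=I+O(b)$ is invertible, $Y$ is a linear function of $\mathbb EY$. By Lemma 1(d), these inequalities bound two linear maps from $\ell_\infty$ to $L^2$ for each fixed $z$. They send $\mathbb EY$ to $z^\top(Y-\mathbb EY)$ and to $z^\top(Z_2Y-\mathbb E[Z_2Y])$.

The little Grothendieck theorem (Pisier, 2012, §5) states that a linear map $L$ from $\ell_\infty$ to a Hilbert space satisfies
$$\sum_j\|Lx_j\|^2\le2\|L\|^2\max_v\sum_j|x_j(v)|^2.$$
Apply it to the columns of $\mathbb EY$, where now $Y=Rx$ for a constant *matrix* $x$. If $\eta$ is the largest Euclidean row norm of $\mathbb EY$, then
$$\mathbb E\|z^\top(Y-\mathbb EY)\|^2\le Cb^2\eta^2\|z\|^2,\qquad\mathbb E\|z^\top(Z_2Y-\mathbb E[Z_2Y])\|^2\le C\eta^2\|z\|^2.\tag{6}$$

*Step 2: a bound on $\eta$.* Let $\rho$ be diagonal with entries $2^{-\min(\operatorname{dist}(s,v),r)}$. Take
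$$Y=RK_{21}\rho_1,\qquad\Gamma=\rho_1^{-1}H_{11}\rho_1.$$
By (5), $\Gamma=Z_1+O(b)$. The identity $H=Z+ZKH$ gives $H_{21}=Z_2RK_{21}H_{11}$, and hence
$$\tfrac12\Sigma_{21}\rho_1=\mathbb E[Z_2Y\Gamma].\tag{7}$$
Each row on the left has norm at most $2\tau$, by the hypothesis and $\|\Sigma\|\le2$.

By (6), row $t$ on the right is $(\mathbb EY_t)\,\mathbb E[\zeta_t\Gamma]+O(b\eta)$. By (4), $\mathbb E[\zeta_t\Gamma]$ is within $Cb$ of a diagonal matrix with entries at least $\sigma^2/4$, so its inverse has norm at most $C$. Thus $\eta\le C\tau+Cb\eta$, which gives $\eta\le C\tau$.

*Step 3: testing against $u$.* Multiply (7) by $u^\top$ and use the second bound in (6):
$$\big\|u^\top\mathbb E[Z_2Y]\,\mathbb E\Gamma\big\|\le2\tau\|u\|_1+C\tau\|u\|.$$
The inverse of $\mathbb E\Gamma$ is bounded by (4), so $\|u^\top\mathbb E[Z_2Y]\|\le C\tau\|u\|_1$. Column $s$ of $Y$ is $2Ru$. Hence entry $s$ of this row vector is $2u^\top\mathbb E[Z_2R]u$, which has modulus at least $(\sigma-Cb)\|u\|^2$. ∎

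### 7.4. The Bias of a Regional Fit

**Lemma 4.** *Let $\rho$ be a positive diagonal matrix with $\|\rho\theta\rho^{-1}\|\le b$, and let all variances be at least $\sigma/2$. If $(\theta,m)$ moves with velocity $(\Delta,\dot m)$, then*
$$\big\|\rho(\operatorname{off}\dot\Sigma-D\Delta D)\big\|\le Cb\big(\|\rho\Delta\|+\|\rho\dot m\|_\infty\big).$$

*Proof.* Similar matrices have the same spectrum, so $\|\theta\|\le b$. Let $\dot h$ be the induced velocity of the field, and put $q(x)=\dot h^\top x+\frac12x^\top\Delta x$. Then
$$q(X)-q(X')=2e^\top(\Delta a+\dot h).$$
Expanding $a$ and $e$, and using the independence of $X$ and $X'$, gives
$$\mathbb E[e\,(q(X)-q(X'))]=\dot m,\qquad\mathbb E[e(a-m)^\top(q(X)-q(X'))]=\tfrac12\dot\Sigma.$$

Put $\Delta'=\rho\Delta$, $K'=\rho K\rho^{-1}$, $\bar\alpha=\alpha-m$, and $Y=\rho(I-KZ)^{-1}(\Delta\alpha+\dot h)$. By Lemma 2(a),
$$Y=\Delta'\alpha+\rho\dot h+K'ZY,\qquad\rho\dot m=2\,\mathbb E[ZY],\qquad\rho\dot\Sigma=4\,\mathbb E[ZY\bar\alpha^\top].$$
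Let $L=\|\Delta'\|+\|\rho\dot m\|_\infty$. The first identity and Lemma 1 give
$$\langle Y\rangle\le CL+Cb(\langle Y\rangle+\|\mathbb EY\|_\infty).$$
By Lemma 1(d), $\mathbb E[\zeta_vY_v]$ differs from $\mathbb E\zeta_v\,\mathbb EY_v$ by at most $C\langle Y\rangle$. Since $|\mathbb E\zeta_v|\ge c$, the second identity gives $\|\mathbb EY\|_\infty\le C(L+\langle Y\rangle)$. As $\langle Y\rangle$ is finite and $b$ is small,
$$\langle Y\rangle+\|\mathbb EY\|_\infty\le CL.$$

Consequently $Y=\mathbb EY+\Delta'\bar\alpha+F$, where $F=K'(ZY-\mathbb E[ZY])$ has mean zero and $\langle F\rangle\le CbL$. By Lemma 1(c,d), $F$ contributes $O(bL)$ to $\rho\dot\Sigma$.

For the remaining part, condition on $(y,y')$ and write $\tilde\alpha=\hat\alpha-m$. Since $\Delta'_{ss}=0$, for $s\ne t$ we have
$$\mathbb E\big[\zeta_s(\mathbb EY+\Delta'\bar\alpha)_s\,\bar\alpha_t\mid y,y'\big]=\hat\zeta_s(\mathbb EY+\Delta'\tilde\alpha)_s\,\tilde\alpha_t+\Delta'_{st}\hat\zeta_s\hat w_t.$$
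By Lemma 1(a–c), the field $\operatorname{diag}(\hat\zeta)(\mathbb EY+\Delta'\tilde\alpha)$ has seminorm at most $C\sqrt b\,L$. Also $\langle\tilde\alpha\rangle\le C\sqrt b$. So the first term contributes $O(bL)$, by Lemma 1(d).

The second term has expectation $\Delta'\circ\mathbb E[\hat\zeta\hat w^\top]$, where $\circ$ is the entrywise product. The cross-covariance of $\hat\zeta$ and $\hat w$ is $O(b)$. Schur's inequality $\|M\circ M'\|\le\|M\|\|M'\|$ and (4) show that this term equals $\frac14D\Delta'D+O(bL)$. Adding the contributions proves the lemma. ∎

**Lemma 5.** *Let $c_0$ be sufficiently small. Suppose $\|\theta\|\le2c_0$, all variances are at least $\sigma$, and $U\supseteq N_r(s)$ for some $r\ge0$. Let $m'\in\mathbb R^U$ and a symmetric matrix $\Sigma'$ satisfy*
$$\|m'-m_U\|_\infty\le\nu,\qquad\|\operatorname{off}(\Sigma'-\Sigma_{UU})\|\le\nu,\qquad\nu\le c_0\sigma^2/16.$$
*Then a unique Ising model on $U$ has mean $m'$ and off-diagonal covariances $\operatorname{off}\Sigma'$. Its couplings, padded with zeros, satisfy $\|\theta'_s-\theta_s\|\le2^{-r}+C\nu$.*

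*Proof.* Like Yang and Ravikumar, we use Brouwer's fixed point theorem.

*Exact moments.* Let $P$ be the coordinate projection onto $U$, and let $\rho$ be diagonal with entries $2^{\max(r-\operatorname{dist}(s,v),0)}$. Rows of $P\theta P-\theta$ at distance less than $r$ from $s$ vanish. Therefore $\|\rho(P\theta P-\theta)\|\le4c_0$.

Let $\mathcal C$ be the set of coupling matrices $J=PJP$ with $\|\rho(J-\theta)\|\le8c_0$. It is nonempty, compact and convex. By (5) and $\|\rho^{-1}\|\le1$, Lemma 4 applies with $b=15c_0$ along the segment from $\theta$ to any $J\in\mathcal C$. Integrating at fixed $m$ gives, for small $c_0$,
$$\big\|\rho\big(J-\theta-D^{-1}(\Sigma(J,m)-\Sigma)D^{-1}\big)\big\|\le\tfrac12\|\rho(J-\theta)\|.\tag{8}$$
Hence the continuous map
$$J\mapsto P\big(J+D^{-1}(\Sigma-\Sigma(J,m))D^{-1}\big)P$$
sends $\mathcal C$ into itself. A fixed point $\bar J$ defines a model on $U$ with moments $(m_U,\Sigma_{UU})$. The weight at $s$ is $2^r$, so $\|\bar J_s-\theta_s\|\le8c_02^{-r}\le2^{-r}$.

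*Perturbed moments.* Now work on $U$ with $\rho=I$, noting that $\|\bar J\|\le10c_0$. Moving the mean from $m_U$ to $m'$ keeps the variances above $\sigma/2$. By Lemma 4, it changes the off-diagonal covariance by at most $\nu$ in operator norm.

Let $D'$ be the diagonal matrix of variances at $m'$. The analogue of (8) shows that
$$J\mapsto J+D'^{-1}\operatorname{off}\big(\Sigma'-\Sigma(J,m')\big)D'^{-1}$$
preserves the operator norm ball of radius $16\nu/\sigma^2\le c_0$ about $\bar J$. A fixed point is the required $\theta'$. It is unique because moments determine parameters. ∎

## 8. Proof of Sparsistency

Fix $c_0\le b_0/15$ small enough for Lemma 5, and then take $C_0$ large. In this section $m$ and $\Sigma$ are the true moments.

*Sample noise.* For each $s$, define deterministic sets by $\bar W_0=\{s\}$ and
$$\bar W_{j+1}=\bar W_j\cup\{t:\|\Sigma_{t,\bar W_j}\|>\tau/2\}.$$
By (4), $\sum_t\|\Sigma_{t,\bar W_j}\|^2\le4|\bar W_j|$. Hence $|\bar W_{rk}|\le\Lambda:=(1+16/\tau^2)^{rk}$.

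Consider the event that
$$\|\hat m_U-m_U\|\le\tau/2,\qquad\|\hat\Sigma_{UU}-\Sigma_{UU}\|\le\tau/2\tag{9}$$
for all $s,t$ and all $U\subseteq\bar W_{rk}\cup\{t\}$ with $|U|\le2k$.

The samples are sub-Gaussian by Lemma 2(c). The standard net bound for their mean and covariance shows that (9) fails for a fixed $U$ with probability at most $\exp(Ck-cn\tau^2)$ (Vershynin, 2018, §§4.6–4.7). There are at most $p^2(\Lambda+2)^{2k}$ sets. So the event has probability at least $1-1/p$ once
$$n\ge C\tau^{-2}\big(\log p+rk^2\log(1/\tau)\big).$$
This follows from (3). We work on this event from now on. By induction, $W_j\subseteq\bar W_j$ for every $j$.

*Growth finds the neighborhood.* If $\theta_{\min}\ge C_0\tau$, call every edge *strong*. Otherwise call an edge strong when its coupling exceeds $C_1\sqrt d\,\tau$ in modulus. We claim that if $v\in W_j$ and $j\le(r-1)k$, then every strong neighbor of $v$ lies in $W_{j+k}$.

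The true ball $N_r(v)$ has at most $k$ nodes, and $v$ is already present. So some $i\in\{j,\dots,j+k-1\}$ satisfies
$$W_{i+1}\cap N_r(v)=W_i\cap N_r(v).$$
For $t\notin W_{i+1}$, the growth rule and (9) give $\|\Sigma_{t,W_{i+1}\cap N_r(v)}\|\le2\tau$. By Lemma 3, the vector $u$ of couplings from $v$ to $W_{i+1}^c$ satisfies $\|u\|^2\le C_1\tau\|u\|_1$.

Since $\|u\|_1\le\sqrt d\,\|u\|$, this implies $\|u\|_\infty\le C_1\sqrt d\,\tau$. If $\theta_{\min}\ge C_0\tau>C_1\tau$, then $\|u\|^2\ge\theta_{\min}\|u\|_1$ forces $u=0$. This proves the claim in both cases.

Let $\theta^\circ$ keep only the strong edges of $\theta^*$, and let $U^\circ$ be the ball of radius $r$ about $s$ in its graph. Applying the claim $r$ times gives $U^\circ\subseteq W_{rk}$. Also $|U^\circ|\le k$.

*Fits containing $U^\circ$ are accurate.* Put $\beta=\|\theta^*-\theta^\circ\|$. Then $\beta=0$ in the first case and $\beta\le C_1d^{3/2}\tau$ in the second. In both cases $\tau+\beta\le C\varepsilon/C_0$, so $\|\theta^\circ\|\le2c_0$. Lemma 4 gives $\|\Sigma(\theta^\circ,m)-\Sigma\|\le2\beta$.

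Let $U$ be a fitted region, and take any moment vector within $\tau/k$ of $\hat\phi_U$ entrywise. Its off-diagonal covariances differ from those of $\hat\Sigma_{UU}$ by at most $4\tau/k$ per entry, hence by at most $8\tau$ in operator norm. By (9), it meets the moment hypotheses of Lemma 5 for the model $(\theta^\circ,m)$, with $\nu=9\tau+2\beta$.

Lemma 5 with radius zero shows that this whole box of moment vectors lies in the interior of the marginal polytope. By Assumption 3, $B_U-A_U$ is $(\tau/k)$-Lipschitz in $\ell_1$. So the objective (2) is coercive and has a minimizer. By stationarity, the exact moments of any minimizer lie within $\lambda+\kappa\le\tau/k$ of $\hat\phi_U$.

If $U\supseteq U^\circ$, Lemma 5 with radius $r$ now gives
$$\|\vartheta(U)-\theta^*_s\|\le2^{-r}+C\nu+\beta\le\varepsilon/3.\tag{10}$$

*Part (a).* By (10), the selection criterion at $U^\circ$ is at most $2\varepsilon/3$. The same bound therefore holds at $\hat U$. The region $\hat U\cup U^\circ$ has at most $2k$ nodes, so it is fitted, and
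$$\|\hat\theta_s-\theta_s^*\|\le\|\vartheta(\hat U)-\vartheta(\hat U\cup U^\circ)\|+\|\vartheta(\hat U\cup U^\circ)-\theta^*_s\|\le\varepsilon.$$

*Part (b).* By (a), every non-edge has $|\hat\theta_{st}|\le\varepsilon$, and every edge with $|\theta^*_{st}|>2\varepsilon$ has $|\hat\theta_{st}|>\varepsilon$. ∎
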